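# TURNPIKE PROPERTIES AND HIDDEN DYNAMICS OF OPTIMAL RELAXED CONTROLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider controllable linear systems with running cost $f(x)+g(u)$, where $f$ and $g$ are $\mathrm C^2$ and superlinear, $f$ is strictly convex, and $g$ need not be convex. Lou and Wang proved turnpike properties for the trajectories and adjoint functions of the relaxed problem. We ask whether the optimal relaxed control has a turnpike as well. Suppose that the Hessian of $f$ is positive definite at the optimal equilibrium state and that the initial states are bounded. We prove that the control is close to the set of optimal equilibrium measures, except on a set of times that is exponentially small away from the ends of the horizon. If none of these measures is a Dirac mass, the classical problem has no solution on long horizons. Within the set of equilibrium measures, however, the control need not settle. Every smooth flow on a closed manifold occurs as its limiting motion, for an open set of initial states, in some fully actuated problem with $f(x)=|x|^2/2$ and smooth $g$. In particular, the time averages of the control may diverge. Examples show that neither the exceptional times nor the condition on the Hessian can be dropped.

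**Mathematics Subject Classification.** 49J15, 49J45, 49K15, 37C10.

## 1. INTRODUCTION

A turnpike theorem states that an optimal process on a long time interval is almost stationary for most of that interval. In the standard results this applies to the control as well as to the state. Porretta and Zuazua [6] obtained, for linear-quadratic problems, the estimate

$$|x^T(t)-\bar x|+|u^T(t)-\bar u|\le C\big(e^{-\lambda t}+e^{-\lambda(T-t)}\big),\qquad t\in[0,T],\tag{1.1}$$

where $(\bar x,\bar u)$ is the optimal steady pair. Trélat and Zuazua [12] proved a local nonlinear version. See [8] for linear-convex problems and [13] for a survey. In [6, 12], the strong Legendre condition makes the control a regular function of the state and the adjoint. The dissipativity approach [2, 11] gives information on the control when the dissipation inequality is strict in the control.

Lou and Wang [4] studied a problem in which neither mechanism is available. Let $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$. Denote by $\mathcal M^1_+(\mathbb R^m)$ the set of compactly supported probability measures on $\mathbb R^m$. Let $\mathcal R_T$ be the set of weakly measurable maps $\sigma:[0,T]\to\mathcal M^1_+(\mathbb R^m)$ whose values are supported, almost everywhere, in a common compact set. The system and the cost are

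$$\dot x(t)=Ax(t)+\int_{\mathbb R^m}Bu\,\sigma(t)(\mathrm du),\qquad x(0)=x_0,\tag{1.2}$$

$$J_T(\sigma(\cdot);x_0)=\int_0^T\Big(f(x(t))+\int_{\mathbb R^m}g(u)\,\sigma(t)(\mathrm du)\Big)\mathrm dt .$$

**Problem $RP(x_0,T)$:** Minimize $J_T(\cdot\,;x_0)$ over $\mathcal R_T$.

An optimal pair is written $(\bar x_T(\cdot),\bar\sigma_T(\cdot))$. Restricting to $\sigma(t)=\delta_{u(t)}$ with $u(\cdot)\in \mathrm L^\infty$ gives the classical **Problem $P(x_0,T)$**. The stationary problem is the following.

**Problem $RQ$:** Minimize $f(x)+\int g\,\mathrm d\theta$ over the pairs $(x,\theta)\in\mathbb R^n\times\mathcal M^1_+(\mathbb R^m)$ with $Ax+\int Bu\,\theta(\mathrm du)=0$.

For strictly convex $f$, all solutions of Problem $RQ$ have the same state $x^*$. Their second components form the set $\Theta^*$ of *optimal equilibrium measures*.

The turnpike properties in [4] concern the trajectory and the adjoint function. For the control, only certain averaged moments are shown to converge ([4, Thm. 4.2 and Cor. 5.5]). We ask what becomes of the second term in (1.1). Does $\bar\sigma_T(t)$ approach $\Theta^*$? If it does, does the long horizon select one element of $\Theta^*$?

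The first question cannot be settled by knowing that the cost is nearly minimal. Rapidly oscillating classical controls are as close to optimal as one likes, and they stay away from $\Theta^*$ whenever $\Theta^*$ contains no Dirac mass.

Let $\mathbf d$ be the Wasserstein distance,

$$\mathbf d(\theta,\hat\theta)=\sup\Big\{\int l\,\mathrm d(\theta-\hat\theta)\ \Big|\ l\text{ is 1-Lipschitz}\Big\}.$$

It metrizes weak convergence of probability measures on any compact set.

**Definition 1.1** (Control Turnpike Property). The problem has the control turnpike property if, for each bounded $X\subseteq\mathbb R^n$, there is a $\lambda>0$ with the following property. For every $\delta>0$ there is a $C_\delta>0$ such that

$$\big|\{t\in[s,T-s]\mid \mathbf d(\bar\sigma_T(t),\Theta^*)\ge\delta\}\big|\le C_\delta e^{-\lambda s}\tag{1.3}$$

for all $x_0\in X$, $T>0$, $s\in[0,T/2]$ and all optimal relaxed controls.

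**Definition 1.2** (Hidden Turnpike). A flow $\varphi_t$ on a compact manifold $M$ is a hidden turnpike of the problem if there are a continuous injection $\omega\mapsto\theta_\omega$ of $M$ into $\Theta^*$, an open set $O\subseteq\mathbb R^n$, a continuous surjection $\pi:O\to M$ and constants $C,\lambda>0$ such that

$$\mathbf d\big(\bar\sigma_T(t),\theta_{\varphi_t(\pi(x_0))}\big)\le C\big(e^{-\lambda t}+e^{-\lambda(T-t)}\big),\qquad\text{a.e. }t\in[0,T],\tag{1.4}$$

for all $x_0\in O$, $T>0$ and all optimal relaxed controls.

Assume that $(A,B)$ is controllable, that $f$ and $g$ are $\mathrm C^2$ and superlinear, and that $f$ is strictly convex. Our results are as follows.

1. If $f_{xx}(x^*)$ is positive definite, the control turnpike property holds (Thm. 3.2). No assumption is made on the number or the shape of the wells of $g$. If moreover $\Theta^*$ contains no Dirac mass, Problem $P(x_0,T)$ has no solution for large $T$ (Cor. 3.3).
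2. Every smooth flow on a closed manifold is a hidden turnpike of some problem with $f(x)=|x|^2/2$, $B=I$, a stable matrix $A$ and a smooth $g$ (Thm. 4.4). For some such problems, $\frac1T\int_0^T\bar\sigma_T(t)\,\mathrm dt$ has no limit for an open set of initial states (Cor. 4.5).
3. The exceptional times in (1.3) do occur (Ex. 5.2). If $f_{xx}$ is positive definite everywhere except at $x^*$, both conclusions in item 1 can fail (Ex. 5.3).

**Remark 1.3.** The closest precedent we know for item 2 is the theorem of Boldrin and Montrucchio [1], which realizes arbitrary $\mathrm C^2$ maps as optimal policies of concave growth models. Their construction relies on heavy discounting, and the complicated motion is that of the state. Here there is no discounting, the relaxed problem is convex, and the state and the adjoint have an exponential turnpike at a single point.

**Remark 1.4.** Several ideas are borrowed. The monotonicity of the pairing between two extremals of a convex problem is classical; see Rockafellar [7]. We combine it with the usual method of difference quotients. The use of Nash's embedding theorem to realize a prescribed flow follows Tao [10], who applied it to potential wells. Deducing nonexistence from the form of the optimal relaxed control is a known method; see Lou [3], and [4, Ex. 7.1] for an explicit case of nonexistence in the present setting.

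Section 2 recalls the optimality conditions and proves the monotonicity inequality. Section 3 establishes the control turnpike property, and Section 4 constructs hidden turnpikes. Sections 5 and 6 contain examples and final remarks. A geometric lemma is proved in Appendix A.

## 2. OPTIMALITY CONDITIONS

We use the following assumptions.

(H1) The pair $(A,B)$ is controllable.

(H2) The functions $f$ and $g$ are of class $\mathrm C^2$, and $f(x)/|x|\to+\infty$, $g(u)/|u|\to+\infty$ at infinity.

(H3) The function $f$ is strictly convex.

Set

$$H(\psi)=\min_{u\in\mathbb R^m}\big(g(u)+\langle\psi,Bu\rangle\big),$$

and let $U(\psi)$ be the set of minimizers. By (H2), $H$ is continuous, and the sets $U(\psi)$ are uniformly bounded for bounded $\psi$. We call $(x(\cdot),\psi(\cdot),\sigma(\cdot))$ an *extremal* on an interval if, almost everywhere on it,

$$\dot x=Ax+\int Bu\,\sigma(t)(\mathrm du),\qquad \dot\psi=-A^\top\psi-\nabla f(x),\qquad \operatorname{supp}\sigma(t)\subseteq U(\psi(t)).\tag{2.1}$$

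The next proposition contains all that we use from [4].

**Proposition 2.1** ([4, Thms. 2.2, 3.3, 4.1 and Rem. 2.6]). *Let (H1)–(H3) hold.*

1. *Problem $RQ$ has a solution $(x^*,\theta^*)$, and $x^*$ is unique. There is a $\psi^*\in\mathbb R^n$ such that $(x^*,\psi^*,\theta^*)$ is a constant extremal.*
2. *Problem $RP(x_0,T)$ has a solution. Every optimal pair belongs to an extremal $(\bar x_T,\bar\psi_T,\bar\sigma_T)$ with $\bar\psi_T(T)=0$.*
3. *For bounded $X$, the functions $\bar x_T$, $\bar\psi_T$ and the supports of $\bar\sigma_T$ are bounded uniformly in $T>0$ and $x_0\in X$.*

If $Ax^*+\int Bu\,\theta(\mathrm du)=0$, then $\int g\,\mathrm d\theta\ge H(\psi^*)+\langle\psi^*,Ax^*\rangle$, with equality exactly when $\theta$ is supported in $U(\psi^*)$. Hence

$$\Theta^*=\Big\{\theta\ \Big|\ \operatorname{supp}\theta\subseteq U(\psi^*),\ Ax^*+\int Bu\,\theta(\mathrm du)=0\Big\},\tag{2.2}$$

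and $\Theta^*$ is compact.

**Lemma 2.2.** *Let (H2) hold and $R>0$. There is a $c>0$ such that any two extremals with $|\psi|,|\hat\psi|\le R$ satisfy*

$$\frac{\mathrm d}{\mathrm dt}\langle x-\hat x,\psi-\hat\psi\rangle\le-\langle x-\hat x,\nabla f(x)-\nabla f(\hat x)\rangle-c\,|B^\top(\psi-\hat\psi)|^2\quad\text{a.e.}\tag{2.3}$$

*Proof.* Choose $L>2R\|B\|$ that bounds $\|g_{uu}\|$ within distance one of $\bigcup_{|\psi|\le R}U(\psi)$. Let $u\in U(\psi)$, $\hat u\in U(\hat\psi)$ and $v=B^\top(\psi-\hat\psi)/L$. Since $|v|\le1$ and $\nabla g(u)=-B^\top\psi$,

$$H(\hat\psi)\le g(u+v)+\langle\hat\psi,B(u+v)\rangle\le H(\psi)-\langle\psi-\hat\psi,Bu\rangle-\tfrac L2|v|^2 .$$

Exchanging the two pairs and adding, we get

$$\langle\psi-\hat\psi,B(u-\hat u)\rangle\le-L^{-1}|B^\top(\psi-\hat\psi)|^2.$$

Integrate this against $\sigma(t)\otimes\hat\sigma(t)$ and use (2.1). The terms containing $A$ cancel, and (2.3) follows. $\square$

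From now on, $c$ and $C$ denote positive constants independent of $T$, of $x_0\in X$ and of the optimal pair. By Proposition 2.1, $|\dot{\bar x}_T|\le C$. We will also use the elementary inequality

$$\max_I|y|^3\le C\int_I|y|^2\,\mathrm dt.\tag{2.4}$$

It holds on intervals $I$ of length at least one, with $C$ depending only on bounds for $|y|$ and $|\dot y|$.

## 3. CONTROL TURNPIKE PROPERTY

We need one more assumption.

(H4) The matrix $f_{xx}(x^*)$ is positive definite.

Under (H2) and (H3), this is the quadratic growth condition (A6) used in [4] for the exponential turnpike property. The essential term in the next lemma is the integral of the velocity. The other two terms are estimated in [4, Thm. 6.5] for invertible $A$; we give a short argument for all $A$.

**Lemma 3.1.** *Let (H1)–(H4) hold and $X$ be bounded. There are $C,\lambda>0$ such that, for $x_0\in X$ and $0\le s\le T/2$,*

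$$\max_{[s,T-s]}\big(|\bar x_T-x^*|+|\bar\psi_T-\psi^*|\big)+\int_s^{T-s}|\dot{\bar x}_T|^2\,\mathrm dt\le Ce^{-\lambda s}.\tag{3.1}$$

*Proof.*

**Step 1.** We compare the optimal extremal with the constant one.

Put $y=\bar x_T-x^*$, $p=\bar\psi_T-\psi^*$ and $r=\nabla f(\bar x_T)-\nabla f(x^*)$. Since $y$ is bounded, (H2)–(H4) give $|r|\le C|y|$ and $\langle y,r\rangle\ge c|y|^2$. Moreover $\dot p=-A^\top p-r$. By (H1), on every interval $I\subseteq[0,T]$ of length one we have the observability inequality

$$\max_I|p|^2\le C\int_I\big(|y|^2+|B^\top p|^2\big)\mathrm dt.\tag{3.2}$$

Let $D(s)=\int_s^{T-s}(|y|^2+|B^\top p|^2)\,\mathrm dt$. Lemma 2.2 yields

$$cD(s)\le|y(s)||p(s)|+|y(T-s)||p(T-s)|.\tag{3.3}$$

In particular $D(0)\le C$. For $1\le s\le T/2$, integrate (3.3) over $[s-1,s]$. Using (3.2) and the monotonicity of $D$, we obtain

$$D(s)\le C\big(D(s-1)-D(s)\big).$$

By iteration, $D(s)\le Ce^{-3\lambda s}$ for some $\lambda>0$.

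For $s\ge1$ and $t\in[s,T-s]$, apply (2.4) and (3.2) on $[t-1,t]$. This gives

$$|y(t)|+|p(t)|+|\dot p(t)|\le Ce^{-\lambda s}.\tag{3.4}$$

For $s<1$, (3.4) follows from boundedness.

**Step 2.** We compare the optimal extremal with its translates.

Choose $s_0$ so large that, on $[s_0,T-s_0]$, the trajectory lies in a ball around $x^*$ on which $f_{xx}\ge cI$. Let $s\ge s_0$ and $0<\tau<T-2s$. The system (2.1) is autonomous, so the translate of an extremal by $\tau$ is an extremal. Write $\Delta y(t)=y(t+\tau)-y(t)$, and similarly $\Delta p$. Lemma 2.2 gives

$$c\int_s^{T-s-\tau}|\Delta y|^2\,\mathrm dt\le\langle\Delta y,\Delta p\rangle(s)-\langle\Delta y,\Delta p\rangle(T-s-\tau)\le C\tau^2e^{-\lambda s}.$$

The last inequality uses $|\dot y|\le C$ and (3.4). Divide by $\tau^2$ and let $\tau\to0$. Fatou's lemma gives the integral estimate in (3.1). The case $s<s_0$ follows by enlarging $C$, because $|\dot y|\le C$. $\square$

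**Theorem 3.2.** *Under (H1)–(H4), the control turnpike property holds. In particular,*

$$\frac1T\int_0^T\mathbf d(\bar\sigma_T(t),\Theta^*)^2\,\mathrm dt\to0\quad\text{as }T\to+\infty,$$

*uniformly for $x_0$ in bounded sets.*

*Proof.* Fix $\delta>0$. We claim that there is an $\varepsilon>0$ such that the conditions

$$|x-x^*|+|\psi-\psi^*|\le\varepsilon,\qquad\Big|Ax+\int Bu\,\theta(\mathrm du)\Big|\le\varepsilon,\qquad\operatorname{supp}\theta\subseteq U(\psi)$$

imply $\mathbf d(\theta,\Theta^*)<\delta$.

Otherwise there are counterexamples $(x_j,\psi_j,\theta_j)$ with $\varepsilon=1/j$. The $\theta_j$ are supported in a common compact set, so a subsequence converges to some $\theta$ with $\mathbf d(\theta,\Theta^*)\ge\delta$. Passing to the limit in $\int(g(u)+\langle\psi_j,Bu\rangle)\,\theta_j(\mathrm du)=H(\psi_j)$ shows that $\operatorname{supp}\theta\subseteq U(\psi^*)$. Also $Ax^*+\int Bu\,\theta(\mathrm du)=0$. This contradicts (2.2).

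Choose $s_\delta$ so that the right-hand side of (3.1) is at most $\varepsilon$ for $s\ge s_\delta$. For such $s$, the set in (1.3) is contained, up to a null set, in

$$\{t\in[s,T-s]\mid|\dot{\bar x}_T(t)|>\varepsilon\}.$$

By (3.1), its measure is at most $C\varepsilon^{-2}e^{-\lambda s}$. Taking $s<s_\delta$ adds at most $2s_\delta$ to the measure. This proves (1.3). The last assertion follows from the case $s=0$, since $\mathbf d(\bar\sigma_T(t),\Theta^*)\le C$. $\square$

**Corollary 3.3.** *Let (H1)–(H4) hold, and suppose that $\Theta^*$ contains no Dirac mass. For each bounded $X$ there is a $T_*$ such that, for all $x_0\in X$ and $T>0$,*

$$\big|\{t\in[0,T]\mid\bar\sigma_T(t)\text{ is a Dirac mass}\}\big|\le T_*.$$

*Consequently, Problem $P(x_0,T)$ has no solution if $x_0\in X$ and $T>T_*$.*

*Proof.* The Dirac masses form a closed set disjoint from the compact set $\Theta^*$. They therefore lie at some distance $\delta>0$ from it. Take $T_*=C_\delta$ and $s=0$ in (1.3).

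For a compact control set, classical controls are weakly-$*$ dense among relaxed ones [14, Ch. IV], and $J_T$ is continuous for this convergence. Hence Problems $P(x_0,T)$ and $RP(x_0,T)$ have the same infimum. A classical minimizer would be an optimal relaxed control that is a Dirac mass almost everywhere. This forces $T\le T_*$. $\square$

## 4. HIDDEN TURNPIKES

If $\Theta^*$ is a singleton, Theorem 3.2 identifies the turnpike of the control. We now show that in general the motion along $\Theta^*$ can be any smooth flow.

The idea is that a decaying adjoint vector has a direction, and this direction may keep moving. We first make it follow the given flow. We then choose $g$ so that the direction determines which wells the relaxed control mixes.

Throughout this section, $M$ is a closed smooth manifold, that is, compact and without boundary, and $\varphi_t$ is the flow of a smooth vector field on $M$. We write $\mathbb S$ for the unit sphere of $\mathbb R^N$.

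**Lemma 4.1.** *There are $N\ge2$, a skew-symmetric $N\times N$ matrix $\Omega$, an even function $F\in \mathrm C^\infty(\mathbb S)$ and a smooth embedding $\iota$ of $M$ into an open hemisphere of $\mathbb S$, such that the flow $\Phi_t$ of*

$$\dot e=\Omega e-\nabla_{\mathbb S}F(e),\qquad e\in\mathbb S,\tag{4.1}$$

*satisfies $\Phi_t\circ\iota=\iota\circ\varphi_t$. Moreover, there are an open neighborhood $\mathcal N\subseteq\mathbb S$ of $\iota(M)$ and a continuous map $P:\mathcal N\to M$ such that $P\circ\iota=\mathrm{id}$ and*

$$|\Phi_t(e)-\iota(\varphi_t(P(e)))|\le C\exp(-t),\qquad e\in\mathcal N,\ t\ge0.\tag{4.2}$$

The proof is given in Appendix A.

Call a function on $\mathbb R^N$ *admissible* if it is even, positively homogeneous of degree two and smooth off the origin, with Hessian bounded there between two positive multiples of $I$. Such a function is strongly convex. Its gradient is an odd, positively homogeneous, bi-Lipschitz bijection of $\mathbb R^N$, and its Legendre transform is again admissible.

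Put $A_0=\Omega-I$. For an admissible $k$, consider the auxiliary problem

$$V_S(z_0)=\min_{w(\cdot)\in \mathrm L^2}\int_0^S\Big(\tfrac12|z|^2+k(w)\Big)\mathrm dt,\qquad \dot z=A_0z+w,\quad z(0)=z_0.\tag{4.3}$$

It is strictly convex and coercive, so it has a unique solution $(z_S,w_S)$. Let $h$ be the Legendre transform of $k$. The maximum principle gives $w_S=-\nabla h(q_S)$, where $(z_S,q_S)$ solves

$$\dot z=A_0z-\nabla h(q),\qquad\dot q=-A_0^\top q-z\tag{4.4}$$

with $q_S(S)=0$.

**Lemma 4.2.** *For every $\mu>0$ there are admissible functions $k$ and $W$ with the following properties. Let $p(\cdot)$ solve*

$$\dot p=-A_0^\top p-\nabla W(p)\tag{4.5}$$

*with $\nabla W(p(0))=z_0$.*

1. *The function $e^{\mu t}|p(t)|$ is nonincreasing. If $z_0\ne0$, then $p$ never vanishes and $p/|p|$ solves (4.1).*
2. *There is a $C$, independent of $z_0$ and of $S\ge1$, such that*

$$\max_{[0,S]}\big(|z_S-\nabla W(p)|+|q_S-p|\big)\le C|p(S)|.\tag{4.6}$$

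*Proof.* For a large number $L$, define $W(0)=0$ and

$$W(p)=|p|^2\Big(\frac L2+F\Big(\frac p{|p|}\Big)\Big),\qquad h(p)=\frac12|\nabla W(p)|^2+\langle p,A_0\nabla W(p)\rangle .$$

Both functions are even and homogeneous of degree two. Uniformly off the origin, $W_{pp}=LI+O(1)$ and $h_{pp}=L^2I+O(L)$. Hence both are admissible when $L$ is large. Let $k$ be the Legendre transform of $h$.

1. With $e=p/|p|$ we have $\nabla W(p)=|p|\big((L+2F(e))e+\nabla_{\mathbb S}F(e)\big)$. Since $-A_0^\top=\Omega+I$, equation (4.5) splits into (4.1) and

$$\frac{\mathrm d}{\mathrm dt}\log|p|=1-L-2F(e).$$

The right-hand side is bounded, and it is at most $-\mu$ for large $L$.

2. The case $z_0=0$ is trivial. Otherwise put $z=\nabla W(p)$. Differentiating the definition of $h$ gives

$$\nabla h(p)=A_0\nabla W(p)+W_{pp}(p)\big(A_0^\top p+\nabla W(p)\big)=A_0z-\dot z .$$

Thus $(z,p)$ solves (4.4). Let $\Delta=(z_S-z,\,q_S-p)$. The strong convexity of $h$ gives

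$$\frac{\mathrm d}{\mathrm dt}\langle z_S-z,q_S-p\rangle\le-c|\Delta|^2 .$$

Since $z_S(0)=z(0)$ and $q_S(S)=0$, we get $c\int_0^S|\Delta|^2\,\mathrm dt\le|\Delta(S)||p(S)|$.

The system (4.4) is globally Lipschitz, so $|\dot\Delta|\le C|\Delta|$. As $S\ge1$, Gronwall's inequality gives $\max|\Delta|^2\le C\int_0^S|\Delta|^2\,\mathrm dt$. The last two estimates imply (4.6). $\square$

The function $k$ is in general not $\mathrm C^2$ at the origin. The next lemma writes it as a partial minimum of a smooth nonconvex function.

**Lemma 4.3.** *Let $k$ be admissible. There are an integer $\ell$, a superlinear function $g\in \mathrm C^\infty(\mathbb R^\ell\times\mathbb R^N)$ and smooth maps $b_0,\dots,b_\ell:\mathbb S\to\mathbb R^\ell$ such that:*

1. *$b_i(v)=b_j(\hat v)$ if and only if $i=j$ and $\hat v=\pm v$;*
2. *$b_0(v),\dots,b_\ell(v)$ are the vertices of a simplex containing the closed unit ball;*
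3. *$g(\eta,w)\ge k(w)$, with equality if and only if $\eta=b_i(v)$ and $w\in\mathbb Rv$ for some $i$ and some $v\in\mathbb S$.*

*Proof.* Let $v\in\mathbb S$. By Euler's identities, the function $w\mapsto k(w)-\frac12\langle k_{ww}(v)w,w\rangle$ vanishes at $\pm v$ together with its gradient. On $\mathbb S$ its modulus is therefore at most $C\min_\pm|w\pm v|^2\le2C(1-\langle v,w\rangle^2)$, uniformly in $v$. For large $\Gamma$, the matrix

$$R(v)=k_{ww}(v)+\Gamma(I-vv^\top)$$

thus satisfies

$$\tfrac12\langle R(v)w,w\rangle\ge k(w),\quad\text{with equality if and only if }w\in\mathbb Rv.\tag{4.7}$$

Identify the symmetric $N\times N$ matrices, with the Frobenius norm, with $\mathbb R^\ell$. The map $v\mapsto vv^\top$ embeds the projective space $\mathbb S/\{\pm1\}$ into the unit sphere of $\mathbb R^\ell$. Choose a simplex containing the closed ball of radius two about the origin, with vertices $a_0,\dots,a_\ell$ at mutual distances larger than two. Then $b_i(v)=a_i+vv^\top$ has properties 1 and 2.

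The set $K=\bigcup_ib_i(\mathbb S)$ is a compact submanifold. Since $R$ is even, $\tilde R(b_i(v))=R(v)$ defines a smooth function on $K$. Let $\Pi_K$ be the projection of a tubular neighborhood onto $K$. Let $\chi$ be a smooth cutoff supported in this neighborhood, with $0\le\chi\le1$ and $\chi=1$ on $K$. Fix $v_0\in\mathbb S$ and extend $\tilde R$ to $\mathbb R^\ell$ as $\chi\,\tilde R\circ\Pi_K+(1-\chi)R(v_0)$. By (4.7), $\frac12\langle\tilde R(\eta)w,w\rangle\ge k(w)$ for all $\eta$.

Finally, take a smooth $D\ge0$ that vanishes exactly on $K$ and equals $|\eta|^2$ for large $|\eta|$. The function

$$g(\eta,w)=D(\eta)+\tfrac12\langle\tilde R(\eta)w,w\rangle$$

has the required properties. $\square$

We can now state the main result of this section.

**Theorem 4.4.** *Let $\varphi_t$ be a smooth flow on a closed manifold $M$. There are an integer $n$, a matrix $A\in\mathbb R^{n\times n}$ with $A+A^\top=-2I$, and a superlinear $g\in \mathrm C^\infty(\mathbb R^n)$ such that, for $B=I$ and $f(x)=|x|^2/2$, the flow $\varphi_t$ is a hidden turnpike, with $\lambda=1$ in (1.4). These data satisfy (H1)–(H4), and $x^*=\psi^*=0$.*

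*Proof.*

**Step 1.** We choose the data.

Apply Lemma 4.1, and fix $\Lambda\ge0$ such that $\Phi_t$ has Lipschitz constant at most $Ce^{\Lambda t}$ for $t\ge0$. Apply Lemma 4.2 with $\mu=3(\Lambda+1)$, and then Lemma 4.3. Write

$$x=(\xi,z),\qquad u=(\eta,w)\in\mathbb R^\ell\times\mathbb R^N,\qquad A=\operatorname{diag}(-I,A_0).$$

For $v\in\mathbb S$ and $|b|\le1$, let $\nu(v,b)$ be the unique probability measure on $\{b_0(v),\dots,b_\ell(v)\}$ with barycenter $b$. It is even in $v$, and Lipschitz in $(v,b)$ for the distance $\mathbf d$.

Since $f,g\ge0$, each pair $(0,\nu(v,0)\otimes\delta_0)$ solves Problem $RQ$, with value zero. Thus $x^*=0$, and $\psi^*=0$ because $A$ is invertible. Assumptions (H1)–(H4) are clear.

The map $v(e)=\nabla h(e)/|\nabla h(e)|$ is smooth, odd and injective on $\mathbb S$. Define

$$\theta_\omega=\nu\big(v(\iota(\omega)),0\big)\otimes\delta_0\in\Theta^*,\qquad\omega\in M.$$

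As $\iota(M)$ contains no antipodal pair, the map

$$(i,\omega)\mapsto\big(b_i(v(\iota(\omega))),0\big)\tag{4.8}$$

is injective. Hence $\omega\mapsto\theta_\omega$ is a continuous injection.

**Step 2.** The component $\xi$ of an optimal trajectory vanishes in finite time.

Let $\bar x_T=(\bar\xi_T,\bar z_T)$ start at $x_0=(\xi_0,z_0)$, and let $\bar w_T(t)$ be the mean of $w$ under $\bar\sigma_T(t)$. Put $E(t)=\frac12\int_t^T|\bar\xi_T|^2$. By Lemma 4.3 and Jensen's inequality,

$$\int g\,\mathrm d\bar\sigma_T(t)\ge\int k(w)\,\mathrm d\bar\sigma_T(t)\ge k(\bar w_T(t)).\tag{4.9}$$

So the cost of the optimal pair on $[t,T]$ is at least $E(t)+V_{T-t}(\bar z_T(t))$.

We construct a competitor on $[t,T]$. Let $w(\cdot)$ be optimal for (4.3) from $\bar z_T(t)$. Put $\hat v=w/|w|$ where $w\ne0$, and let $\hat v$ be a fixed unit vector elsewhere. Use the control $\nu(\hat v,b)\otimes\delta_w$, where $b=-\xi/|\xi|$ until $\xi$ reaches zero and $b=0$ afterwards. Then $g=k$ on the support of the control, and $|\xi|$ decreases at speed at least one until it vanishes. The cost is at most

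$$\tfrac16|\bar\xi_T(t)|^3+V_{T-t}(\bar z_T(t)).\tag{4.10}$$

Optimality now gives $6E\le|\bar\xi_T|^3=(-2\dot E)^{3/2}$. Hence $\frac{\mathrm d}{\mathrm dt}(6E)^{1/3}\le-1$ while $E>0$, and $(6E(0))^{1/3}\le|\xi_0|$. It follows that $\bar\xi_T=0$ on $[\tau,T]$ whenever $|\xi_0|\le\tau<T$.

By (4.10), the cost on such an interval is exactly $V_{T-\tau}(\bar z_T(\tau))$. Therefore $(\bar z_T,\bar w_T)$ solves (4.3) on $[\tau,T]$, and both inequalities in (4.9) are equalities almost everywhere there. Since $k$ is strictly convex, the $w$-marginal of $\bar\sigma_T(t)$ is a Dirac mass. Since $\bar\xi_T=0$, the $\eta$-marginal has barycenter zero. Lemma 4.3 then gives

$$\bar\sigma_T(t)=\nu\Big(\frac{\bar w_T(t)}{|\bar w_T(t)|},0\Big)\otimes\delta_{\bar w_T(t)}\quad\text{for a.e. }t\in[\tau,T]\text{ with }\bar w_T(t)\ne0.\tag{4.11}$$

**Step 3.** The state at time one converges as $T\to+\infty$.

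Let

$$X=\big\{(\xi_0,z_0)\ \big|\ |\xi_0|<1,\ |z_0|<1+\max_{\mathbb S}|\nabla W|\big\},$$

and take $x_0\in X$ and $T\ge2$. Put $\zeta_T=\bar z_T(1)$, which is uniformly bounded. Let $p^T$ solve (4.5) with $\nabla W(p^T(1))=\zeta_T$. By Step 2 with $\tau=1$ and Lemma 4.2, we have $\bar w_T=-\nabla h(q^T)$ on $[1,T]$, where

$$|\bar z_T(t)-\nabla W(p^T(t))|+|q^T(t)-p^T(t)|\le C|p^T(T)|\le Ce^{-\mu(T-t)}|p^T(t)|.\tag{4.12}$$

In particular,

$$|\bar x_T(t)|+|\bar w_T(t)|\le Ce^{-\mu t},\qquad t\in[1,T].\tag{4.13}$$

Let $(\hat x,\hat\psi)$ belong to an optimal extremal with initial state $\hat x_0\in X$ and horizon $T'\ge T$. By Lemma 2.2,

$$\int_0^T|\bar x_T-\hat x|^2\,\mathrm dt\le\langle x_0-\hat x_0,\bar\psi_T(0)-\hat\psi(0)\rangle+\langle\bar x_T(T)-\hat x(T),\hat\psi(T)\rangle .$$

The adjoint functions are uniformly bounded. If $T'=T$, the last term vanishes, and (2.4) shows that $\zeta_T$ is a single-valued continuous function of $x_0$. If $\hat x_0=x_0$, then (2.4) and (4.13) give $|\zeta_T-\zeta_{T'}|\le Ce^{-\mu T/3}$. Thus there is a continuous map $\zeta:X\to\mathbb R^N$ with

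$$|\zeta_T(x_0)-\zeta(x_0)|\le Ce^{-(\Lambda+1)T}.\tag{4.14}$$

**Step 4.** We define $O$ and $\pi$.

For $z\ne0$, let $\mathbf e(z)\in\mathbb S$ be the direction of $(\nabla W)^{-1}(z)$. For $\omega\in M$, put $x_\omega=(0,\nabla W(\iota(\omega)))\in X$. Step 2 with $\tau=0$ and Lemma 4.2 show that $\zeta(x_\omega)=\nabla W(p(1))$, where $p$ solves (4.5) with $p(0)=\iota(\omega)$. Hence

$$\zeta(x_\omega)\ne0,\qquad\mathbf e(\zeta(x_\omega))=\iota(\varphi_1(\omega)).$$

By compactness, $|\zeta(x_\omega)|>c_0$ for some $c_0>0$ and all $\omega$. Set

$$O=\{x_0\in X\mid|\zeta(x_0)|>c_0,\ \mathbf e(\zeta(x_0))\in\mathcal N\},\qquad\pi(x_0)=\varphi_{-1}\big(P(\mathbf e(\zeta(x_0)))\big).$$

Then $O$ is open, $\pi$ is continuous, $x_\omega\in O$ and $\pi(x_\omega)=\omega$.

**Step 5.** We prove (1.4).

Its left-hand side is uniformly bounded. So it suffices to treat $1\le t\le T-T_0$, where $T_0\ge1$ is a large constant. Let $x_0\in O$. By (4.14), $|\zeta_T|\ge c_0/2$, and the direction of $p^T(t)$ is $\Phi_{t-1}(\mathbf e(\zeta_T))$. From (4.2) and (4.14),

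$$\Big|\frac{p^T(t)}{|p^T(t)|}-\iota\big(\varphi_t(\pi(x_0))\big)\Big|\le Ce^{\Lambda t}e^{-(\Lambda+1)T}+Ce^{-t}\le Ce^{-t}.$$

By (4.12), $q^T(t)\ne0$, and its direction differs from that of $p^T(t)$ by at most $Ce^{-\mu(T-t)}$. Thus $\bar w_T(t)\ne0$ and $\bar w_T/|\bar w_T|=-v(q^T/|q^T|)$. Using (4.11), (4.13) and the Lipschitz continuity of $\nu$ and $v$, we conclude that

$$\begin{aligned}\mathbf d\big(\bar\sigma_T(t),\theta_{\varphi_t(\pi(x_0))}\big)&\le|\bar w_T(t)|+C\Big|\frac{q^T(t)}{|q^T(t)|}-\iota\big(\varphi_t(\pi(x_0))\big)\Big|\\&\le C\big(e^{-t}+e^{-(T-t)}\big).\end{aligned}$$

This is (1.4) with $\lambda=1$. $\square$

For instance, $\varphi_t$ may be a quasi-periodic flow on a torus, or the geodesic flow of a closed hyperbolic surface. The state and the adjoint satisfy (3.1) in either case.

The proof of [4, Thm. 4.2] shows that every limit point of the time averages of $\bar\sigma_T$ lies in $\Theta^*$. The next corollary shows that there can be more than one limit point.

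**Corollary 4.5.** *There are smooth data satisfying (H1)–(H4) and a nonempty open set of initial states for which, whichever optimal relaxed controls are chosen, the measures $\frac1T\int_0^T\bar\sigma_T(t)\,\mathrm dt$ do not converge weakly as $T\to+\infty$.*

*Proof.* We use Bowen's example, analyzed by Takens [9]. It is a smooth planar flow with an attracting heteroclinic cycle. For some continuous function $l$, the averages $\frac1T\int_0^Tl(\varphi_t(\omega))\,\mathrm dt$ diverge for all $\omega$ in a nonempty open set $G$ inside the cycle. Cutting off the vector field and $l$ outside a large disc, we may take $M$ to be the two-sphere.

Apply Theorem 4.4. The map (4.8) is a continuous injection of a compact space. By Tietze's theorem, there is a continuous $\tilde l$ on $\mathbb R^n$ equal to $l(\omega)$ on $\operatorname{supp}\theta_\omega$ for every $\omega$. Testing against $\tilde l$ shows that $\frac1T\int_0^T\theta_{\varphi_t(\pi(x_0))}\,\mathrm dt$ diverges for $x_0$ in the nonempty open set $\pi^{-1}(G)$. By (1.4), its distance from $\frac1T\int_0^T\bar\sigma_T(t)\,\mathrm dt$ is at most $C/T$. $\square$

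## 5. EXAMPLES

In this section $B=I$, and $\mathsf J$ denotes the rotation of $\mathbb R^2$ by a right angle. In each example $f,g\ge0$, the value of Problem $RQ$ is zero, and $x^*=\psi^*=0$.

We begin with polynomial data for which the motion along $\Theta^*$ is explicit.

**Example 5.1.** Let $x=(\xi,z)$ and $u=(\eta,w)$ belong to $\mathbb R^2\times\mathbb R^2$. Take $A=\operatorname{diag}(-I,\mathsf J-I)$, $f(x)=|x|^2/2$ and

$$g(\eta,w)=(|\eta|^2-1)^2+\tfrac12|w|^2+(\eta_1w_2-\eta_2w_1)^2 .$$

Let $x_0=(0,z_0)$ with $z_0\ne0$. The cost is at least the minimum of $\frac12\int_0^T(|z|^2+|w|^2)\,\mathrm dt$ subject to $\dot z=(\mathsf J-I)z+w$. This minimum is attained only by $w=-\rho z$, where $-\dot\rho=1-2\rho-\rho^2$ and $\rho(T)=0$.

Equality requires $\xi=0$ and $\eta=\pm w/|w|$ on the support of the control. Hence the unique optimal relaxed control is

$$\bar\sigma_T(t)=\tfrac12\delta_{(v(t),w(t))}+\tfrac12\delta_{(-v(t),w(t))},\qquad v(t)=\frac{e^{t\mathsf J}z_0}{|z_0|}.$$

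The state and $w(t)$ decay exponentially, while the two atoms rotate at unit speed throughout $[0,T]$.

Next we show that (1.3) cannot be improved to a pointwise estimate.

**Example 5.2.** Let $x=(\xi,z)$, $u=(\eta,w)$ and $\psi=(p,q)$ belong to $\mathbb R\times\mathbb R^2$. Take $A=\operatorname{diag}(-1,\kappa\mathsf J-I)$, $f(x)=|x|^2/2$ and

$$g(\eta,w)=D(\eta)+\tfrac12\langle S(\eta)^{-1}w,w\rangle .$$

Here $D$ is smooth and superlinear, equals $(\eta-a)^2/2$ near each $a\in\{-1,1,2\}$, and is positive elsewhere. The smooth symmetric matrix $S(\eta)$ lies between $\frac12I$ and $\frac32I$. It equals $I$ near $\pm1$ and $\operatorname{diag}(\frac32,\frac12)$ near $2$. Then (H1)–(H4) hold.

We claim that for large $\kappa$ and any $x_0$ with $z_0\ne0$, there is an $s_0$, independent of $T$, such that

$$\operatorname*{ess\,sup}_{t\in I}\ \mathbf d(\bar\sigma_T(t),\Theta^*)\ge\tfrac12\quad\text{for every unit interval }I\subseteq[s_0,T-s_0].\tag{5.1}$$

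On $U(\psi)$ we have $w=-S(\eta)q$. Along an optimal extremal, therefore,

$$\dot z=(\kappa\mathsf J-I)z-\bar S(t)q,\qquad\dot q=(\kappa\mathsf J+I)q-z,\qquad q(T)=0,$$

with $\frac12I\le\bar S(t)\le\frac32I$. This is the optimality system of a linear-quadratic problem with control weight $\bar S(t)^{-1}\ge\frac23I$. Comparing its value with the value for the weight $\frac23I$, we get $q=Q(t)z$, where $Q(t)$ is symmetric and

$$Q(t)\ge\rho(t)I,\qquad-\dot\rho=1-2\rho-\tfrac32\rho^2,\quad\rho(T)=0 .$$

On $[0,T-1]$ we have $\rho\ge\rho_0$, where $\rho_0>0$ depends on neither $T$ nor $\kappa$. Also $z$ never vanishes, since it solves a linear homogeneous equation. Hence $q\ne0$ on $[0,T-1]$, and its angular velocity is at least $\kappa-1/\rho_0$. Fix $\kappa\ge2\pi+1/\rho_0$. Then $\Delta=(q_1^2-q_2^2)/4$ has a simple zero inside every unit subinterval of $[0,T-1]$.

By Lemma 3.1, $\bar\psi_T$ is as small as we like on $[s_0,T-s_0]$ if $s_0\ge1$ is large. For small $\psi$, the $\eta$-components of the points of $U(\psi)$ are among $-1-p$, $1-p$ and $2-p$. Up to a common term, the corresponding values of $g(u)+\langle\psi,u\rangle$ are $-p$, $p$ and $2p-\Delta$. So both signs of $\eta$ can occur only if $-p=\min(p,2p-\Delta)$, that is, if $p=\frac13\max(\Delta,0)$.

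The function $p(\cdot)$ is $\mathrm C^1$, whereas $\max(\Delta,0)$ has a corner inside $I$. This identity therefore fails on a nonempty open subset of $I$. Almost everywhere on that subset, $\bar\sigma_T(t)$ is supported in $\{\eta\ge\frac12\}$ or in $\{\eta\le-\frac12\}$. Every measure in $\Theta^*$ has barycenter zero, and (5.1) follows.

Finally, we show that (H4) cannot be weakened to the assumption used in [4] for the mean square turnpike property, namely positive definiteness of $f_{xx}$ in a punctured neighborhood of $x^*$.

**Example 5.3.** Let $x=(y,z)$, $u=(\eta,w)$ and $\psi=(p,q)$ belong to $\mathbb R^2\times\mathbb R$. Take $A=-I$ and

$$g(\eta,w)=(|\eta|^2-1)^2+\tfrac12w^2.$$

We construct a smooth $f$, satisfying (H2) and (H3), with $f_{xx}(x)>0$ for all $x\ne x^*$. For an open set of initial states and for every $T$, all optimal relaxed controls will be classical and will stay at distance at least one from $\Theta^*$.

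Let $\beta(s)=s^2e^{-1/s}$ for $s>0$, and $\beta(0)=0$. Then $\beta'(s)=(2s+1)e^{-1/s}$ and $\beta''\ge0$. Let $\chi$ be smooth, with $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,\infty)$. For $0<\varepsilon\le\frac12$ and $z>0$, put

$$\gamma(z)=z^2\big(\cos z^{-2},\sin z^{-2}\big),\qquad a(z)=2\chi(z/\varepsilon)\,\beta'(z^2+z^4)\,\gamma(z),$$

and put $a(z)=0$ for $z\le0$. Each derivative of $a$ satisfies $|a^{(j)}(z)|\le C_jz^{-N_j}e^{-1/z^2}$ on $(0,2\varepsilon]$, with constants independent of $\varepsilon$. So $a$ is smooth, and for small $\varepsilon$,

$$|a'(z)|^2\le\tfrac14\beta'(z^2),\qquad|a''(z)|\le\tfrac14,\qquad|a'(z)|\le\tfrac14|z|.\tag{5.2}$$

Define

$$f(y,z)=\tfrac12z^2+\beta(|x|^2)-\langle y,a(z)\rangle .$$

This function is smooth and superlinear, with $f(0)=0$ and $\nabla f(0)=0$. Write $\beta'$ for $\beta'(|x|^2)$. We have $|y|\le1+\beta'$, because $(2r^2+1)e^{-1}\ge r$ for $r\ge1$. By (5.2), the Hessian form of $f$ in the direction $(\hat y,\hat z)$ is at least

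$$\hat z^2+2\beta'(|\hat y|^2+\hat z^2)-2|a'||\hat y||\hat z|-|y||a''|\hat z^2\ \ge\ \beta'|\hat y|^2+\tfrac12\hat z^2 .$$

Thus $f$ is strictly convex and $f_{xx}(x)>0$ for $x\ne0$. The set $\Theta^*$ consists of the probability measures on $\{|\eta|=1,\ w=0\}$ with barycenter zero. It contains no Dirac mass.

Consider an optimal extremal with $0<z(0)<\varepsilon$. By (5.2), $f_z=\alpha(x)z$ with $\alpha$ continuous and $\alpha\ge\frac34$. Therefore

$$\dot z=-z-q,\qquad\dot q=q-\alpha z,\qquad q(T)=0.$$

This system is linear in $(z,q)$, so $(z,q)$ never vanishes. Hence

$$z(t)q(t)=\int_t^T(q^2+\alpha z^2)\,\mathrm ds>0,\qquad t<T.$$

It follows that $0<z<\varepsilon$ and $\dot z\le-z$ on $[0,T)$.

Suppose that $Z=\{t\mid p(t)=0\}$ has positive measure. Almost everywhere on $Z$ we have $\dot p=0$, and so $\nabla_yf(y,z)=0$. By the definition of $a$ and strict convexity, this means $y=\gamma(z)$. Differentiating again almost everywhere on $Z$, we get

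$$|\dot y|=|\gamma'(z)||\dot z|\ge\frac2z\cdot z=2 .$$

On the other hand, $|\eta|=1$ on $U(\psi)$ when $p=0$. The state equation then gives $|\dot y|\le|y|+1=z^2+1<2$, a contradiction.

Thus $p\ne0$ almost everywhere. For $p\ne0$, the set $U(\psi)$ is the single point $(-rp/|p|,-q)$, where $r>1$ solves $4r(r^2-1)=|p|$. So $\bar\sigma_T(t)$ is a Dirac mass, and comparing barycenters gives $\mathbf d(\bar\sigma_T(t),\Theta^*)\ge1$ almost everywhere. In particular, Problem $P(x_0,T)$ has a solution for every $T$. The conclusions of Theorem 3.2 and Corollary 3.3 both fail.

## 6. CONCLUDING REMARKS

Under (H1)–(H4), the turnpike of the optimal relaxed control is the set $\Theta^*$. The control approaches this set in measure, and in general it does so neither pointwise nor by selecting one element. Convexity of the relaxed problem forces the state and the adjoint to settle, but it excludes no smooth flow on a closed manifold as the remaining motion of the control.

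Several questions are left open. A nonconstant hidden turnpike requires more than one optimal equilibrium measure, and we do not claim that it persists under perturbations of $g$. The function $g$ in Theorem 4.4 is smooth, and we do not know which flows can be obtained with polynomial data; Example 5.1 shows that periodic motion is possible. The function $f$ in Example 5.3 is infinitely flat in two directions at $x^*$. It would be interesting to decide whether Theorem 3.2 holds without (H4) when $f$ and $g$ are real analytic.

## APPENDIX A. PROOF OF LEMMA 4.1

We use Nash's theorem [5]: every compact smooth Riemannian manifold has a smooth isometric embedding into some Euclidean space. Let $Y$ be the vector field generating $\varphi_t$.

*Proof.*

**Step 1.** We represent $Y$ as the tangential part of a rotation field.

Choose a smooth embedding $(s_1,\dots,s_d):M\to\mathbb R^d$, and let $\mathsf g$ be the induced metric. With $a_j=\mathrm ds_j(Y)$ we have $\mathsf g(Y,\cdot)=\sum_ja_j\,\mathrm ds_j$. Fix $a>\max_j\max_M|a_j|$. For $\varepsilon>0$, define $Z:M\to\mathbb C^{2d}$ by

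$$Z_{j,\pm}=\varepsilon\sqrt{a\pm a_j}\,\exp(\pm\mathrm is_j).$$

For the real inner product of $\mathbb C^{2d}$,

$$|Z|^2=2da\varepsilon^2,\qquad\langle\mathrm iZ,\mathrm dZ\rangle=2\varepsilon^2\,\mathsf g(Y,\cdot).\tag{A.1}$$

For small $\varepsilon$, $\mathsf g-|\mathrm dZ|^2$ is a Riemannian metric. Let $(y_1,\dots,y_l)$ be an isometric embedding for it. Fix $b>\max_j\max_M|y_j|$ and put $Z'_j=b\exp(\mathrm iy_j/b)$. Then $Z':M\to\mathbb C^l$ is an embedding of constant norm that induces the same metric. Consequently,

$$\iota_0=(Z,Z',1):M\to\mathbb C^{2d}\times\mathbb C^l\times\mathbb R=\mathbb R^N$$

is an embedding of constant norm that induces $\mathsf g$.

Let $\Omega$ be multiplication by $\mathrm i/(2\varepsilon^2)$ on $\mathbb C^{2d}$ and zero on the other factors. It is skew-symmetric, and (A.1) gives

$$\langle\Omega\iota_0,\mathrm d\iota_0(\cdot)\rangle=\mathsf g(Y,\cdot)=\langle\mathrm d\iota_0(Y),\mathrm d\iota_0(\cdot)\rangle .$$

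The map $\iota=\iota_0/|\iota_0|$ embeds $M$ into an open hemisphere. Identify $M$ with $\iota(M)$. The last identity says that

$$\mathsf n(e)=\Omega e-Y(e),\qquad e\in M,$$

is normal to $M$. It is also tangent to $\mathbb S$.

**Step 2.** We remove the normal part by a gradient and make $M$ attracting.

Let $\Pi$ be the nearest-point projection onto $M$ from a tubular neighborhood in $\mathbb R^N$, and put $r(e)=e-\Pi(e)$. Choose $r_0<1$ so that the closed $2r_0$-neighborhood of $M$ lies in this tubular neighborhood and does not meet its antipodal image. On $\mathcal N=\{e\in\mathbb S\mid\operatorname{dist}(e,M)<r_0\}$, set

$$F_0(e)=\langle\mathsf n(\Pi(e)),r(e)\rangle,\qquad F=F_0+\frac\kappa2|r|^2,$$

where $\kappa>0$ will be chosen below. By a cutoff and reflection, $F$ extends to a smooth even function on $\mathbb S$.

On $M$ we have $\nabla_{\mathbb S}F=\nabla_{\mathbb S}F_0=\mathsf n$. So the vector field (4.1) equals $Y$ there, and $\Phi_t=\varphi_t$ on $M$.

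The Euclidean gradient of $\frac12|r|^2$ is $r$. On $\mathbb S$ we have $\langle r,e\rangle=\frac12|r|^2$, and $r(e)$ is orthogonal to $Y(\Pi(e))$. Along a solution of (4.1) in $\mathcal N$, therefore,

$$\begin{aligned}\frac{\mathrm d}{\mathrm dt}\frac{|r|^2}2&=\big\langle r,\Omega e-\nabla_{\mathbb S}F_0(e)-Y(\Pi(e))\big\rangle-\kappa\Big(|r|^2-\frac{|r|^4}4\Big)\\&\le\Big(C_0-\frac{3\kappa}4\Big)|r|^2,\end{aligned}$$

where $C_0$ does not depend on $\kappa$. Choose $\Lambda_0\ge0$ with $\|\mathrm d\varphi_t\|\le C\exp(\Lambda_0|t|)$ for all $t$. Then choose $\kappa$ with $3\kappa/4-C_0\ge2\Lambda_0+1$. The set $\mathcal N$ is forward invariant, and

$$|r(\Phi_t(e))|\le\exp(-(2\Lambda_0+1)t),\qquad e\in\mathcal N,\ t\ge0.\tag{A.2}$$

**Step 3.** We construct $P$.

For $e\in\mathcal N$, put $\omega(t)=\Pi(\Phi_t(e))$. The field (4.1) is smooth and equals $Y$ on $M$, so $|\dot\omega-Y(\omega)|\le C|r(\Phi_t(e))|$. By (A.2),

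$$\Big|\frac{\mathrm d}{\mathrm dt}\varphi_{-t}(\omega(t))\Big|=\big|\mathrm d\varphi_{-t}\big(\dot\omega-Y(\omega)\big)\big|\le C\exp(-(\Lambda_0+1)t).$$

Hence $\varphi_{-t}(\omega(t))$ converges to a point $P(e)\in M$, uniformly in $e\in\mathcal N$, with error at most $C\exp(-(\Lambda_0+1)t)$. The map $P$ is continuous and is the identity on $M$. Applying $\varphi_t$ gives $|\omega(t)-\varphi_t(P(e))|\le C\exp(-t)$. Together with (A.2), this proves (4.2). $\square$
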